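# VARIATIONAL INEQUALITIES, NIKAIDÔ'S THEOREM AND THE PLACES OF THE RATIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems based on Nikaidô's coincidence theorem require all values of a multifunction to be acyclic over one field. We determine how far this can be relaxed in Euclidean spaces, among hypotheses that are stable under suspension. Call a family of compact spaces *acyclic at* $\infty$ if all their reduced integral Čech cohomology groups are torsion. Call it *acyclic at a prime* $p$ if, for a single $e$, each of these groups is the direct sum of a $\mathbb Z[1/p]$-module and a group killed by $p^e$. Either condition can replace acyclicity in Nikaidô's theorem and in the existence theorem of Lin and Chu on nearly convex regions, for Hausdorff range spaces. Conversely, let $\mathcal F$ be any class of finite-dimensional compact metric spaces that contains a point and is closed under suspension. Variational inequalities on Euclidean balls are solvable for all upper semicontinuous multifunctions with values in $\mathcal F$ if and only if, for each $d$, the members of dimension at most $d$ form a family that is acyclic at $\infty$ or at some prime.

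**Keywords:** Nikaidô's coincidence theorem, variational inequality, nearly convex, Karamardian condition, acyclic multifunction, solenoid, nilpotence theorem.

**2020 Mathematics Subject Classification:** 47H04, 49J40, 55M20, 55P42, 55P55.

## 1. Introduction and preliminaries

Nikaidô proved the following result in 1959. It is a coincidence form of the fixed point theorem of Eilenberg and Montgomery [10].

**Nikaidô's Coincidence Theorem** [17, Theorem 3]**.** *Two continuous maps $\sigma,\tau$ from a compact Hausdorff space to a finite-dimensional compact convex set agree at some point, provided that every fibre of $\tau$ is nonempty and acyclic.*

Chu and Lin [6] carried it over to locally convex spaces. In [14] they used it to solve generalized variational inequalities on nearly convex regions, extending Saigal's theorem [19] for contractible values. In [14] acyclicity refers to Čech homology over a field, which is arbitrary but fixed. This raises two questions. Is a field needed at all? Which hypotheses on the values can take the place of acyclicity?

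Some nonacyclic values are known to be allowed under additional assumptions on the multifunction. Connelly [7] restricts the dimension of the set where acyclicity fails, and Miklaszewski [16] strengthens the continuity; see also [11]. Dydak and Kozlowski [9] extend the Vietoris–Begle theorem [4], on which Nikaidô's theorem rests, to generalized cohomology theories. Here we assume only upper semicontinuity and impose conditions only on the values.

Our purpose is to answer the two questions. In Section 2 we show that acyclicity at one *place* of $\mathbb Q$, that is, at a prime or at $\infty$, is sufficient. This admits values that are acyclic over no field, and indeed for no nonzero cohomology theory. Our main result, Theorem 4.1, is that there are no other possibilities, in the following sense. *For a class of finite-dimensional compact metric spaces that contains a point and is closed under suspension, the existence theorems hold in all Euclidean spaces exactly when, for each $d$, the members of dimension at most $d$ are acyclic at some place.*

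No local regularity of the values is assumed. The closure hypothesis holds for topological balls, contractible spaces and acyclic spaces, and for every class defined by requiring the reduced cohomology groups to lie in a given class of groups. We make no claim of necessity without it. The counterexamples are built in Section 3, with the help of the nilpotence theorem of Devinatz, Hopkins and Smith [8, 13].

We now fix the notation. An *LC space* is a locally convex Hausdorff topological vector space, and u.s.c. means upper semicontinuous. The graph of a multifunction $T$ is $G(T)$. The problem under study is

$$\mathbf{GVI}(T,C,\phi):\quad\text{find }\bar x\in C,\ \bar y\in T(\bar x)\text{ with }\phi(z,\bar x,\bar y)\ge0\text{ for all }z\in C.$$

For $\phi(z,x,y)=\langle z-x,y\rangle$ it is denoted by $VI(T,C)$. Following [14], a subset $C$ of an LC space is *nearly convex* if, given a compact $A\subset C$ and a neighborhood $V$ of $0$, some continuous map $h$ from $A$ into a convex subset of $C$ satisfies $x-h(x)\in V$ on $A$. Taking $A$ finite and $V$ convex shows that $\operatorname{co}C\subset C+V$ for every neighborhood $V$ of $0$.

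A *compactum* is a nonempty compact metric space. Cohomology is Čech cohomology, with integer coefficients unless others are shown. For its continuity, the universal coefficient sequence and the Leray spectral sequence we refer to [5].

**Definition.** Let $\mathcal A$ be a family of nonempty compact Hausdorff spaces.

(i) $\mathcal A$ is *acyclic at $\infty$* if $\tilde H^q(F)$ is a torsion group for all $F\in\mathcal A$ and all $q$.

(ii) $\mathcal A$ is *acyclic at the prime $p$* if there is an integer $e\ge0$ such that, for all $F\in\mathcal A$ and all $q$, the group $\tilde H^q(F)$ is the direct sum of a $\mathbb Z[1/p]$-module and a group killed by $p^e$. We call $e$ an *exponent* of $\mathcal A$.

Acyclicity over a field of characteristic $0$ is condition (i). Acyclicity over a field of characteristic $p$ is condition (ii) with $e=0$.

## 2. Existence theorems on $GVI(T,C,\phi)$

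We begin by expressing acyclicity at $p$ in terms of finite coefficients.

**Proposition 2.1.** *Let $F$ be a nonempty compact Hausdorff space.*

(i) *If $F$ is acyclic at $p$ with exponent $e$, then $F$ is connected and $p^{2e}$ kills $\tilde H^*(F;\mathbb Z/p^j)$ for all $j$.*

(ii) *If $p^e$ kills $\tilde H^*(F;\mathbb Z/p^{e+1})$, then $F$ is acyclic at $p$ with exponent $e$.*

**Proof.** Write $G[k]$ for the kernel of multiplication by $k$ on a group $G$. There are exact sequences

$$0\to\tilde H^q(F)/p^j\to\tilde H^q(F;\mathbb Z/p^j)\to\tilde H^{q+1}(F)[p^j]\to0.$$

They give the bound in (i). The group $\tilde H^0(F)$ is torsion free and has no nonzero element divisible by all powers of $p$. It therefore vanishes under the hypothesis of (i).

Under the hypothesis of (ii), each $G=\tilde H^q(F)$ satisfies $p^eG=p^{e+1}G$ and $G[p^e]=G[p^{e+1}]$. Hence $G=p^eG\oplus G[p^e]$, and multiplication by $p$ is bijective on $p^eG$. ■

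A map with such fibres need not induce an isomorphism in cohomology. The next lemma replaces the Vietoris–Begle theorem.

**Lemma 2.2.** *Let $\tau$ be a continuous map from a compact Hausdorff space $M$ to a finite-dimensional cube $N$, whose fibres form a family acyclic at some place. For every continuous map from a compact Hausdorff space $B$ to $N$, the projection $\pi:B\times_NM\to B$ is injective on rational cohomology.*

**Proof.** At $\infty$ this follows from the Vietoris–Begle theorem. Suppose that the place is $p$, with exponent $e$.

Assume first that the groups $H^q(B)$ are finitely generated. Consider the Leray spectral sequence of $\pi$ with coefficients $\mathbb Z/p^j$. By Proposition 2.1, its bottom row is $H^*(B;\mathbb Z/p^j)$ and all other rows are killed by $p^{2e}$. At most $q$ differentials arrive at position $(q,0)$. So the kernel of $\pi^*$ on $H^q(B;\mathbb Z/p^j)$ is killed by $p^{2eq}$, whatever $j$ is.

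Now let $x\in H^q(B)$ and $\pi^*x=0$. Then $p^{2eq}x$ is divisible by every $p^j$, and finite generation forces $x$ to be torsion. Since $H^*(\,\cdot\,;\mathbb Q)=H^*(\,\cdot\,)\otimes\mathbb Q$ on compact spaces, the assertion follows in this case.

In general, embed $B$ over $N$ in some $N\times[0,1]^J$. Then $B$ is the intersection of a downward directed family of sets $P\times[0,1]^{J\setminus J_0}$, where $J_0$ is finite and $P\subset N\times[0,1]^{J_0}$ is a compact polyhedron. The first case applies to these sets. Continuity of Čech cohomology and exactness of direct limits finish the proof. ■

**Theorem 2.3.** *Let $N$ be a nonempty finite-dimensional compact convex set. For $i=1,\dots,r$, let $\tau_i:M_i\to N$ be a continuous map on a compact Hausdorff space, whose fibres form a family acyclic at a place that may depend on $i$. Let $\tau$ be the projection of $M=M_1\times_N\dots\times_NM_r$ to $N$. Then every continuous $\sigma:M\to N$ agrees with $\tau$ at some point.*

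**Proof.** We may take $N$ to be the unit ball of $\mathbb R^n$ with $n\ge1$. Suppose that $\sigma$ and $\tau$ never agree. Let $g(m)$ be the point at which the ray from $\sigma(m)$ through $\tau(m)$ leaves $N$. Then $g:M\to\partial N$ is continuous and equals $\tau$ on $\tau^{-1}(\partial N)$.

Let $B=\{(x,s):|x|^2+s^2=1\}$, mapped to $N$ by $(x,s)\mapsto x$. For $((x,s),m)\in B\times_NM$ and $0\le t\le1$, put

$$x_t=(1-t)x+tg(m),\qquad s_t=\operatorname{sign}(s)\sqrt{1-|x_t|^2}.$$

These are continuous, since $|x_t|=1$ when $s=0$. They deform the projection $B\times_NM\to B$ into the equator, so this projection is zero on $H^n(B;\mathbb Q)=\mathbb Q$. But $r$ applications of Lemma 2.2 show that it is injective on rational cohomology. ■

The case $r>1$ deserves mention because the coincidence property is not preserved by products in general [12].

Let $V$ be a neighborhood of $0$. When $C$ is convex, $V=\{0\}$ is also allowed. As in [14], the *$V$-Karamardian condition* asks for a nonempty compact convex $K\subset C$ with the following property: whenever $x\in(C+V)\setminus K$ and $y\in T(x)$, some $z\in K$ has $\phi(z,x,y)<0$.

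**Theorem 2.4.** *Let $C$ be a nonempty nearly convex subset of an LC space $X$, and let $Y=Y_1\times\dots\times Y_r$ be a product of Hausdorff spaces. Let $T(x)=T_1(x)\times\dots\times T_r(x)$, where each $T_i:C+V\to2^{Y_i}$ is u.s.c. and its values form a family acyclic at some place. Let $\phi:X\times X\times Y\to\mathbb R$ be continuous, and assume for all $(x,y)\in G(T)$ that*

(i) *$\phi(x,x,y)\ge0$,*

(ii) *$\phi(\cdot,x,y)$ is quasiconvex.*

*If the $V$-Karamardian condition holds, then $GVI(T,C,\phi)$ has a solution.*

**Proof.** We use the reduction to a coincidence problem from [14]. Suppose that there is no solution. The graph of $T$ over any compact set is compact. Hence there is a finite $A\subset C$ such that each $(x,y)\in G(T)$ with $x\in K$ has $\phi(z,x,y)<0$ for some $z\in A$.

The set $L=\operatorname{co}(K\cup A)$ is compact and lies in $C+V$. By the Karamardian condition and compactness, there are $z_1,\dots,z_k\in L$ such that the functions

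$$\theta_j(x,y)=\max\{0,-\phi(z_j,x,y)\}$$

have no common zero on the graph of $T$ over $L$. Put $N=\operatorname{co}\{z_1,\dots,z_k\}$ and let $M_i$ be the graph of $T_i$ over $N$. Apply Theorem 2.3 to $\sigma=\sum\theta_jz_j/\sum\theta_j$. We get $(x,y)\in G(T)$ such that $x$ is a convex combination of points $z_j$ with $\phi(z_j,x,y)<0$. By (ii), $\phi(x,x,y)<0$, contrary to (i). ■

**Remark.** For Hausdorff $Y$, this contains Theorem 2.3 of [14]. To see that it is stronger, let $\Lambda_p$ be the $p$-adic solenoid, whose only nonzero reduced group is $\tilde H^1(\Lambda_p)=\mathbb Z[1/p]$. The space $\Lambda_2\vee\mathbb{RP}^2$ is acyclic at $2$. It is not acyclic for the Čech cohomology theory of any nonzero spectrum $E$: acyclicity of $\mathbb{RP}^2$ makes $2$ invertible on $\pi_*E$, while acyclicity of $\Lambda_2$ means that $\pi_*E[1/2]=0$.

## 3. Null-homotopic maps with prescribed fibres

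From now on $\mathcal F$ is a class of finite-dimensional compacta that contains a one-point space and is closed under homeomorphism and unreduced suspension. We write $\mathcal F_d$ for its members of dimension at most $d$.

An *$\mathcal F$-map* is a pointed continuous map $\tau:M\to S^n$, $n\ge1$, such that $M$ is a finite-dimensional compactum, every fibre belongs to $\mathcal F$, and the fibre over the base point is a single point. The identity of $S^1$ is an $\mathcal F$-map, and so is the reduced suspension $\Sigma\tau$ of any $\mathcal F$-map. We shall construct a null-homotopic $\mathcal F$-map whenever some $\mathcal F_d$ is acyclic at no place.

We write $\mathbb S$ for the sphere spectrum, $\mathbb S/k$ for the cofibre of $k:\mathbb S\to\mathbb S$, and $DW$ for the dual of a finite spectrum $W$. Pointed polyhedra are identified with their suspension spectra when convenient. The following facts are standard.

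**(A)** A pointed compactum $F$ of dimension at most $d$ is the limit of an inverse sequence $(F_i)$ of pointed compact polyhedra of dimension at most $d$. Any two inverse sequences of pointed compact polyhedra with limit $F$ are isomorphic in the pointed pro-homotopy category [15].

**(B)** For a pointed compactum $M=\varprojlim M_i$ and a finite spectrum $W$, the group of stable maps is $\{M,W\}=\varinjlim\{M_i,W\}$. It is countable, and it takes cofibre sequences in $W$ to exact sequences. If $W$ is a $(k-1)$-connected compact polyhedron and $\dim M\le2k-2$, it equals the set $[M,W]$ of pointed homotopy classes, by Freudenthal's theorem.

**(C)** If $P\subset\mathbb R^\ell$ is a compact PL $\ell$-manifold, then the map $S^\ell\to(P/\partial P)\wedge P_+$, $x\mapsto[x]\wedge x$, identifies $P/\partial P$ with $\Sigma^\ell D(P_+)$ [2].

**(D)** For a prime $p$, the Morava K-theories $K(n)$, $0\le n\le\infty$, are ring spectra whose coefficient rings are graded fields [18]. Here $K(0)=H\mathbb Q$, $K(\infty)=H\mathbb F_p$, and otherwise $\pi_*K(n)=\mathbb F_p[v_n^{\pm1}]$ with $|v_n|=2p^n-2$. For $n\ge1$ we have $K(n)\simeq E\wedge\mathbb S/p$ for a spectrum $E$ with $\pi_0E=\mathbb Z_{(p)}$ and no homotopy in odd degrees. For finite $n$ this is the Baas–Sullivan theory with coefficients $\mathbb Z_{(p)}[v_n^{\pm1}]$ [3], and for $n=\infty$ it is $H\mathbb Z_{(p)}$.

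**The Nilpotence Theorem** [13, Theorem 3]**.** *Let $f$ be a map from a finite spectrum to a $p$-local spectrum. If $K(n)_*f=0$ for all $0\le n\le\infty$, then some smash power of $f$ is null.*

For an $\mathcal F$-map $\tau:M\to S^n$, put

$$h_\tau(W)=\{M,\Sigma^nW\},\qquad u_\tau=[\tau]\in h_\tau(\mathbb S).$$

A *successor* of $\tau$ is an $\mathcal F$-map $\tau':M'\to S^{n+l}$ together with a pointed map $\kappa:M'\to\Sigma^lM$ such that $\Sigma^l\tau\circ\kappa\simeq\tau'$. It induces homomorphisms $h_\tau(W)\to h_{\tau'}(W)$, natural in $W$, which send $u_\tau$ to $u_{\tau'}$. We say that it *kills* the classes in their kernels. A successor of a successor is a successor.

Let $F=\varprojlim F_i$ be as in (A), and let $Z$ be a finite spectrum. A class $\xi\in h_\tau(W)$ *passes through* $F\wedge Z$ if there are classes $f_i\in h_\tau(F_i\wedge Z)$, compatible with the bonding maps, and a map $b:F_{i_0}\wedge Z\to W$ with $\xi=b_*f_{i_0}$. The same terminology applies to a map between finite spectra, with compatible maps $f_i$ in place of classes.

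The next lemma contains all the geometry of the construction.

**Lemma 3.1.** *Let $\tau:M\to S^n$ be an $\mathcal F$-map. Suppose that countably many classes $\xi_j\in h_\tau(W_j)$ pass through $F^j\wedge Z_j$, where $F^j\in\mathcal F_d$ and the cells of $Z_j$ lie in a finite range of dimensions independent of $j$. Then some successor of $\tau$ kills every $\xi_j$.*

**Proof.** *Step 1: passing to actual maps.* Choose $w$ so that all $\Sigma^nZ_j$ have their cells in dimensions from $-w$ to $w$. Fix

$$k\ge3w+\dim M+2,\qquad\ell=2(k+w)+1,\qquad a=2(d+k)+1.$$

These numbers do not depend on $j$, which we drop during this step.

The spectrum $\Sigma^kD(\Sigma^nZ)$ has cells in dimensions from $k-w$ to $k+w$. By Freudenthal's theorem it is the suspension spectrum of a pointed compact polyhedron $Q$ of dimension at most $k+w$. By duality and (B),

$$h_\tau(F_i\wedge Z)=\{Q\wedge M,\Sigma^kF_i\}=[Q\wedge M,\Sigma^kF_i].$$

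Let $G\in\mathcal F$ be the $k$-fold unreduced suspension of $F$, embedded in the open unit ball of $\mathbb R^a$. Choose compact polyhedral neighborhoods $U=U_1\supset U_2\supset\cdots$ of $G$ in that ball, with intersection $G$. Reduced and unreduced suspensions of polyhedra are naturally homotopy equivalent. By (A), the sequences $(U_i)$ and $(\Sigma^kF_i)$ are therefore pro-isomorphic.

The $f_i$ thus give compatible classes in $[Q\wedge M,U_i]$. If $U$ is small enough, a map $U\to\Sigma^kF_{i_0}$ carries the first of these to $f_{i_0}$. Concatenating homotopies, we obtain a continuous family of pointed maps $g_t:Q\wedge M\to U$, $0<t<\infty$, such that

$$g_t=g_1\ \text{ for }t\ge1,\qquad g_t(Q\wedge M)\subset U_i\ \text{ for }t\le1/i.\tag{3.1}$$

Embed $Q$ in $\mathbb R^\ell$ with a regular neighborhood $P$. Using a retraction $P\to Q$, regard $g_t$ as a function of $(x,m)\in P\times M$. Define

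$$\hat g:S^\ell\wedge M\to(P/\partial P)\wedge U,\qquad\hat g(x\wedge m)=[x]\wedge g_1(x,m),$$

with the base point as value when $x\notin P$. By (C), $\hat g$ is adjoint to $g_1:P_+\wedge M\to U$. The map $P_+\to Q$ has a stable section. Hence $f_{i_0}$, and with it $\xi$, is the image of a shift of $[\hat g]$ under a map of finite spectra. It is enough to kill $[\hat g]$.

*Step 2: the successor.* After rescaling and translating, the $P_j$ are pairwise disjoint and lie in a bounded subset of $\mathbb R^\ell$. Let $\rho(x)$ be the distance from $x$ to the complement of $\bigcup_j\operatorname{int}P_j$. For $x\in\operatorname{int}P_j$ put

$$\gamma(x,t,m)=\frac{\rho(x)}{1+t}\,g^j_t(x,m),\qquad G_x=\rho(x)G^j.$$

For all other $x$ put $\gamma(x,t,m)=0$ and $G_x=\{0\}$. Since $|\gamma|\le\rho(x)/(1+t)$, the function $\gamma$ is continuous on $\mathbb R^\ell\times(0,\infty)\times M$.

View $S^n$ as the unit sphere of $\mathbb R^{n+1}$, and write

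$$S'=(\mathbb R^\ell\times\mathbb R^{n+1})\cup\{\infty\},\qquad\Sigma^{\ell+1}M=S^\ell\wedge\big([0,\infty]/\{0,\infty\}\big)\wedge M.$$

Let $M'\subset S'\times\Sigma^{\ell+1}M\times\mathbb R^a$ consist of the base point $(\infty,*,0)$ and the points

$$\big((x,t\tau(m)),\ x\wedge t\wedge m,\ \gamma(x,t,m)\big),\qquad x\in\mathbb R^\ell,\ 0<t<\infty,\ m\in M,$$

$$\big((x,0),\ *,\ y\big),\qquad x\in\mathbb R^\ell,\ y\in G_x.$$

Let $\tau'$ and $\kappa$ be the first two projections.

To check compactness, take a sequence in $M'$ whose first coordinates converge. There are three cases.

- If the limit is $(x,v)$ with $v\ne0$, compactness of $M$ gives a subsequence that converges in $M'$.
- If the limit is $(x,0)$, the second coordinates tend to $*$. The third coordinates approach $G_x$, by (3.1) when $\rho(x)>0$ and by the bound on $\gamma$ otherwise.
- If the limit is $\infty$, the sequence tends to the base point, because $\rho$ has compact support.

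So $M'$ is a compactum, and it is clearly finite-dimensional. The fibre of $\tau'$ over $(x,v)$ is homeomorphic to $\tau^{-1}(v/|v|)$ if $v\ne0$, and to $G_x$ if $v=0$. Thus $\tau'$ is an $\mathcal F$-map.

Moreover $\Sigma^{\ell+1}\tau\circ\kappa=\chi\circ\tau'$, where $\chi$ collapses the complement of the open cell $\mathbb R^\ell\times(0,\infty)\times(S^n\setminus\{*\})$ in $S'$. With a suitable orientation of $S'$, the map $\chi$ has degree one. Hence $\tau'$ is a successor.

*Step 3: the classes are killed.* Fix $j$ and put $R=(P_j/\partial P_j)\wedge U^j$. Give $[0,\infty]$ the base point $\infty$. Define $\Omega:M'\to[0,\infty]\wedge R$ by

$$\Omega\big((x,v),\,\cdot\,,y\big)=|v|\wedge[x]\wedge\frac{(1+|v|)\,y}{\rho(x)}\qquad\text{for }x\in\operatorname{int}P_j,$$

and by the base point elsewhere. The last factor lies in $U^j$. The value tends to the base point as $(x,v)$ leaves the compact subsets of $\operatorname{int}P_j\times\mathbb R^{n+1}$, so $\Omega$ is continuous.

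The target of $\Omega$ is a cone. Hence the composite of $\Omega$ with the quotient map onto $\Sigma R$ is null-homotopic. This composite is $\Psi_0\circ\kappa$, where

$$\Psi_s(x\wedge t\wedge m)=t\wedge[x]\wedge g^j_{t+s}(x,m),\qquad0\le s\le1.$$

The homotopy $\Psi_s$ is continuous also at $t=0$, since $R$ is compact. Up to the order of the coordinates, $\Psi_1$ is $\Sigma\hat g^j$. So $\Sigma\hat g^j\circ\kappa$ is null-homotopic. ■

**Remark.** We shall mostly use Lemma 3.1 in the following way. Suppose that countably many maps $g_j:W_j\to W_j'$ pass through $F^j\wedge Z_j$, with bounds as in the lemma. Each group $h_\tau(W_j)$ is countable, so a single successor $\tau'$ kills all the groups $(g_j)_*h_\tau(W_j)$. By exactness, every class coming from $h_\tau(W_j)$ then lifts to $h_{\tau'}(\operatorname{fib}g_j)$, where $\operatorname{fib}$ denotes the homotopy fibre.

The next fact is a known bound on the stable Hurewicz map; compare [1].

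**Lemma 3.2.** *For each $d$ there is an integer $c\ge1$ with the following property. If $W,W'$ are finite spectra with cells in dimensions from $0$ to $d+1$, and $\theta:H_*W\to H_*W'$ is a graded homomorphism, then $c\theta$ is induced by a map $W\to W'$.*

**Proof.** The homomorphism $\theta$ is induced by a map of cellular chain complexes, hence by a class in $H_0(DW\wedge W')$. Let $\Gamma$ be the cofibre of $\mathbb S\to H\mathbb Z$. Its homotopy groups are finite, by Serre's theorem. The cokernel of the Hurewicz map in degree $0$ embeds in $\Gamma_0(DW\wedge W')$. By the Atiyah–Hirzebruch spectral sequence, this group is killed by $c=\prod_{i=0}^{d+1}|\pi_i\Gamma|$. ■

For the rest of the section, **assume that $\mathcal F_d$ is acyclic at no place**, and fix $c$ as in Lemma 3.2.

**Lemma 3.3.** *For every prime power $k$ there is a map $e_k:\mathbb S/k\to\mathbb S/k$ that induces multiplication by $c^2$ on $H_0$ and passes through $F\wedge\Sigma^{-q}\mathbb S/k$, for some $F\in\mathcal F_d$ and $0\le q\le d$.*

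**Proof.** By Proposition 2.1(ii), some $F\in\mathcal F_d$ has a class of order $k$ in some $\tilde H^q(F;\mathbb Z/k)$. Necessarily $q\le d$. After reindexing, this class is represented by compatible classes $a_i\in\tilde H^q(F_i;\mathbb Z/k)$, each of order $k$. Since $\mathbb Z/k$ is self-injective, $a_i$ is the same thing as a homomorphism

$$a_i:H_q(F_i\wedge\mathbb S/k)=\tilde H_q(F_i;\mathbb Z/k)\to\mathbb Z/k,$$

and this homomorphism is onto.

Consider the set of homotopy classes $f:\Sigma^q\mathbb S/k\to F_i\wedge\mathbb S/k$ for which $a_if_*$ is multiplication by $c$. It is finite, and it is nonempty by Lemma 3.2. These sets form an inverse sequence, so they contain a compatible family $(f_i)$. Lemma 3.2 also gives $b:F_1\wedge\mathbb S/k\to\Sigma^q\mathbb S/k$ inducing $ca_1$. Take $e_k=\Sigma^{-q}(bf_1)$. ■

Call a family of finite spectra *removable* if every $\mathcal F$-map $\tau$ has a successor that kills $h_\tau(W)$ for all $W$ in the family. A finite union of removable families is removable. The following lemma disposes of the factor $c^2$. Its last part adapts an argument from [13].

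**Lemma 3.4.** *For each prime $p$, every finite spectrum $W$ whose homology is $p$-torsion is removable.*

**Proof.** Fix $1\le n\le\infty$ and let $E$ be as in (D). Choose a power $k$ of $p$ that does not divide $c^2$, and take $F$ from Lemma 3.3. The group $E_0(\mathbb S/k)=\mathbb Z/k$ is generated by the bottom cell, so $e_k$ acts on it by $c^2\ne0$. Hence $\varprojlim_iE_s(F_i\wedge\mathbb S/k)\ne0$ for some $s$.

Now $\mathbb S/k$ is built from copies of $\mathbb S/p$ by cofibre sequences, and inverse limits are exact on sequences of finite groups. So for some $s$ there is a nonzero element

$$(z_i)\in\varprojlim_iK(n)_s(F_i).$$

The connective cover of $K(n)$ that begins in degree $s-d-1$ has finite homotopy groups. It therefore has a cell structure with finite skeleta. Let $A$ be its $(s+1)$-skeleton. Since the cells of $F_i$ lie in dimensions from $0$ to $d$, the map $A\to K(n)$ induces isomorphisms $A_s(F_i)\cong K(n)_s(F_i)$. Thus the $z_i$ lift to compatible maps $\mathbb S\to F_i\wedge\Sigma^{-s}A$.

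Let $\gamma_n$ be one of these maps, at an index where $z_i\ne0$. It passes through $F\wedge\Sigma^{-s}A$. Its $K(n)$-Hurewicz image is nonzero, because the map $A\to K(n)$ and the multiplication of $K(n)$ carry that image to $z_i$. So $K(n)_*\gamma_n$ is injective, and the map

$$\varepsilon_n:J_n=\operatorname{fib}\gamma_n\to\mathbb S$$

satisfies $K(n)_*\varepsilon_n=0$.

There is an $n_0$ such that, for $n>n_0$, the Atiyah–Hirzebruch spectral sequence for the $K(n)$-homology of the target of $\gamma_\infty$ collapses for degree reasons. For these $n$ we have $K(n)_*\gamma_\infty\ne0$, and so $K(n)_*\varepsilon_\infty=0$. Hence

$$\varepsilon=\varepsilon_1\wedge\dots\wedge\varepsilon_{n_0}\wedge\varepsilon_\infty:J\to\mathbb S$$

is zero in $K(n)$-homology for all $1\le n\le\infty$.

The ring spectrum $W\wedge DW$ is $p$-local and rationally trivial. The Nilpotence Theorem therefore applies to the composite of $\varepsilon$ with its unit. Multiplying the factors, we find an $r$ for which $J^{\wedge r}\to\mathbb S\to W\wedge DW$ is null. By adjunction,

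$$\varepsilon^{\wedge r}\wedge1_W=0.\tag{3.2}$$

For any finite spectrum $W'$, the Remark applies to $\gamma_n\wedge1_{W'}$. So in some successor every class from $h_\tau(W')$ lifts along $\varepsilon_n\wedge1_{W'}$. Use this first for $W'=W$, then for $W'=J_1\wedge W$, and so on through the finitely many factors of $\varepsilon^{\wedge r}$. In the last successor every class from $h_\tau(W)$ lifts along the null map (3.2), and hence is zero. ■

Lemma 3.4 cannot be applied infinitely often, since each application raises the dimension. The uniform bounds in Lemma 3.3 overcome this.

**Lemma 3.5.** *The family of all spectra $\mathbb S/k$ and $\Sigma^{-1}\mathbb S/k$, $k\ge2$, is removable.*

**Proof.** Each $\mathbb S/k$ is the wedge of its primary parts, so we may restrict to prime powers $k$. By Lemma 3.3, the Remark applies to all the maps $e_k$ and $\Sigma^{-1}e_k$ at once. In one successor, all the classes in question therefore lift to $\operatorname{fib}e_k$ or $\Sigma^{-1}\operatorname{fib}e_k$.

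The homology of $\operatorname{fib}e_k$ is $\mathbb Z/g$ in degrees $-1$ and $0$, where $g=\gcd(c^2,k)$, and is zero elsewhere. So $\operatorname{fib}e_k$ is the cofibre of a self-map of $\Sigma^{-1}\mathbb S/g$. There are finitely many possible $g$, and finitely many such self-maps for each. The fibres thus have only finitely many homotopy types, each of which is primary torsion. Finitely many applications of Lemma 3.4 kill all the lifted classes. ■

**Proposition 3.6.** *If $\mathcal F_d$ is acyclic at no place, then there is a null-homotopic $\mathcal F$-map.*

**Proof.** Start from the identity $\tau_0$ of $S^1$. By Lemma 3.5, some successor $\tau_1$ kills every $h_{\tau_0}(\mathbb S/k)$. By exactness, $u_{\tau_1}$ is divisible by every positive integer. Hence there is a homomorphism

$$\mathbb Q\to h_{\tau_1}(\mathbb S)/\text{torsion}$$

that sends $1$ to the class of $u_{\tau_1}$.

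Every torsion element of $h_{\tau_1}(\mathbb S)$ comes from some $h_{\tau_1}(\Sigma^{-1}\mathbb S/k)$. By Lemma 3.5 again, a successor $\tau_2$ kills all of them. We obtain a homomorphism

$$\lambda:\mathbb Q\to h_{\tau_2}(\mathbb S),\qquad\lambda(1)=u_{\tau_2}.$$

We now use the place $\infty$. Some $F\in\mathcal F_d$ has $\tilde H^q(F;\mathbb Q)\ne0$ for some $q$. Rational stable homotopy is rational homology. So after reindexing there is a stable map $b:F_1\to S^q$ such that the induced maps

$$b_i:\pi^s_q(F_i)\otimes\mathbb Q\to\mathbb Q$$

are all onto. The sets $b_i^{-1}(1)$ form an inverse sequence of nonempty finite-dimensional affine spaces. Their images stabilize, so they contain a compatible family $(z_i)$.

Regard $\alpha\in\pi_q^s(F_i)$ as a map $\mathbb S\to\Sigma^{-q}F_i$. The formula $\alpha\otimes r\mapsto\alpha_*\lambda(r)$ defines homomorphisms

$$\pi_q^s(F_i)\otimes\mathbb Q\to h_{\tau_2}(\Sigma^{-q}F_i),$$

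natural in $F_i$. The images $f_i$ of the $z_i$ are compatible, and $b_*f_1=\lambda(1)=u_{\tau_2}$. Thus $u_{\tau_2}$ passes through $F\wedge\Sigma^{-q}\mathbb S$.

By Lemma 3.1, some successor $\tau_3$ has $u_{\tau_3}=0$. A sufficiently high suspension of $\tau_3$ is the required map. ■

## 4. Characterization of the admissible values

We can now prove the main result.

**Theorem 4.1.** *Let $\mathcal F$ be a class of finite-dimensional compacta that contains a one-point space and is closed under homeomorphism and suspension. The following are equivalent.*

(a) *For every $d$, the family $\mathcal F_d$ is acyclic at some place.*

(b) *For every $d$, Nikaidô's theorem holds for maps $\tau$ whose fibres belong to $\mathcal F_d$.*

(c) *For every $d$, Theorem 2.4 with $r=1$ holds for multifunctions $T$ whose values belong to $\mathcal F_d$.*

(d) *For every $m$, every closed ball $B\subset\mathbb R^m$ and every u.s.c. $T:B\to2^{\mathbb R^m}$ with values in $\mathcal F$, the problem $VI(T,B)$ has a solution.*

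(e) *For every closed Euclidean ball $B$, every u.s.c. $\Phi:B\to2^B$ with values in $\mathcal F$ has a fixed point.*

**Proof.** Theorem 2.3 gives (a) ⇒ (b), and the proof of Theorem 2.4 gives (b) ⇒ (c). For (c) ⇒ (d), take $d=m$, $C=K=B$ and $V=\{0\}$.

For (d) ⇒ (e), put $T(x)=x-\Phi(x)$. A solution of $VI(T,B)$ provides $x\in B$ and $y\in\Phi(x)$ with $\langle z-x,x-y\rangle\ge0$ for all $z\in B$. The choice $z=y$ gives $x=y$.

Finally, suppose that (a) fails. Proposition 3.6 gives an $\mathcal F$-map $\tau:M\to S^n$ and a homotopy $H_t:M\to S^n$ with $H_0$ constant and $H_1=\tau$. Let $N$ be the unit ball of $\mathbb R^{n+1}$. On the cone $\hat M=(M\times[0,1])/(M\times\{0\})$, define maps into $N$ by

$$\hat\tau(m,t)=t\tau(m),\qquad\sigma(m,t)=-H_t(m).$$

Every fibre of $\hat\tau$ belongs to $\mathcal F$. A coincidence would force $t=1$ and $\tau(m)=-\tau(m)$, so there is none.

Embed the finite-dimensional compactum $\hat M$ in a Euclidean ball $B$, and extend $\sigma$ to a continuous map $\tilde\sigma:B\to N$. Then

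$$\Phi(x)=\hat\tau^{-1}(\tilde\sigma(x))$$

has closed graph, so it is u.s.c., and its values belong to $\mathcal F$. A fixed point of $\Phi$ would be a coincidence of $\sigma$ and $\hat\tau$. Hence (e) fails. ■

In particular, Theorem 4.1 settles every hypothesis that confines the cohomology groups of the values to a prescribed class. Only countable groups need be considered, since compacta have countable cohomology.

**Corollary 4.2.** *Let $\mathcal G$ be an isomorphism-closed class of countable abelian groups containing $0$. Let $\mathcal F$ consist of the finite-dimensional compacta whose reduced cohomology groups all lie in $\mathcal G$. Then* (a)–(e) *hold if and only if one of the following is true:*

(i) *every group in $\mathcal G$ is torsion;*

(ii) *there are a prime $p$ and an integer $e\ge0$ such that every group in $\mathcal G$ is the direct sum of a $\mathbb Z[1/p]$-module and a group killed by $p^e$.*

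**Proof.** The class $\mathcal F$ satisfies the hypotheses of Theorem 4.1, and each of (i), (ii) implies (a). For the converse, it suffices to realize each $G\in\mathcal G$ as the only reduced cohomology group of a member of $\mathcal F_3$.

Write $G$ as an increasing union of finitely generated groups $G_i$. Choose finite complexes $F_i$, with one vertex and all other cells in dimensions $2$ and $3$, whose reduced cochain complexes are free resolutions of the $G_i$. Chain maps between such complexes are induced by cellular maps. So there are maps $F_{i+1}\to F_i$ inducing the inclusions $G_i\subset G_{i+1}$ on $H^3$. Their inverse limit is the required compactum. ■

**Examples.** Call a family of compacta of bounded dimension *admissible* if (a)–(e) hold for the smallest class that contains it and satisfies the hypotheses of Theorem 4.1. Suspension only shifts cohomology, so this means that the family is acyclic at some place.

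(1) A family of compact polyhedra of bounded dimension is admissible exactly when its members are rationally acyclic, since a $\mathbb Z[1/p]$-module that is finitely generated as a group is finite. The primes contribute only through spaces whose cohomology is not finitely generated.

(2) Each of the solenoids $\Lambda_2$ and $\Lambda_3$ is acyclic over a field, but $\{\Lambda_2,\Lambda_3\}$ is not admissible. Thus the field in Nikaidô's theorem cannot be allowed to vary with the point. By Theorems 2.3 and 2.4, it can vary with the component of a product.

(3) Let $R_j$ be a circle with a disc attached by a map of degree $2^j$. Every finite subfamily of $\{\Lambda_2,R_1,R_2,\dots\}$ is admissible, but the whole family is not. Thus the common exponent in the definition of acyclicity at $p$ cannot be omitted.
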